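\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Q}{\mathcal Q}
\newcommand{\wt}{\widetilde}

\title{Uniform Robustness of $p$-Conductance Learning\\ for All $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $p$-conductance learning with corrupted labels that are smoothed by the heat kernel. Robertson, Holtz, Wan, Mishne and Cloninger bounded the $\ell_2$ error of the resulting potential for $p=2$. We bound the error at every node, on every connected weighted graph, for every $p\in(1,\infty)$. The bound measures the perturbation on cuts, depends optimally on its size, and has a constant that is unaffected by bottlenecks between clusters. For $p=2$ we also find the exact noise level above which diffusion lowers the worst-case $\ell_2$ error. Two guarantees for class predictions follow. On well-clustered graphs, the diffused method classifies every node correctly at any corruption rate below one half, whereas one wrong label can prevent this without diffusion. On geometric graphs it is uniformly consistent, at a rate that is minimax optimal up to a logarithm for the potential together with its gradient.

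\smallskip
{\footnotesize\noindent\textbf{Keywords:} semi-supervised learning, label noise, graph $p$-Laplacian, heat kernel, isoperimetry

\noindent\textbf{MSC2020:} 68Q87, 05C90, 35J92, 62G05}
\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning predicts the classes of all nodes of a graph $G=(V,E,w)$ from a few labeled nodes. Laplace learning \cite{zhu} interpolates the labels harmonically and breaks down when they are very scarce \cite{nadler}. Poisson learning \cite{calder} avoids this by putting the labels in the source term. Robertson et al.\ \cite{rhwmc} encode two classes by probability measures $\mu,\nu$ on $V$ and predict with the sign of the mean-zero minimizer of
\begin{equation}\tag{$\mathcal C_p$}\label{cp}
\mathcal C_p(\mu,\nu)=\min_{\phi^T(\mu-\nu)=1}\Big(\sum_{\{i,j\}\in E}w_{ij}|\phi_i-\phi_j|^p\Big)^{1/p}.
\end{equation}
To protect against wrong labels, they first apply the heat kernel $e^{-tL}$ of the graph Laplacian. Their robustness theorem \cite[Theorem 2.7]{rhwmc} concerns $p=2$. With $f=\mu-\nu$, a mean-zero perturbation $\eta$ and spectral gap $\lambda$, it states that
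\begin{equation}\label{old}
\|L^+f-L^+e^{-tL}(f+\eta)\|_2\le t\|f\|_2+\lambda^{-1}e^{-t\lambda}\|\eta\|_2,
\end{equation}
and that small $t>0$ gives a better bound than $t=0$ when $\|\eta\|_2>\|f\|_2$. This leaves open the case $p\ne2$, the case of smaller noise, and the effect on the predicted classes. Indeed, when $\|\eta\|_2>\|f\|_2$ the right side of \eqref{old} is at least $\|f\|_2/\lambda$ for all $t$, an error that the zero potential also achieves.

For $p\neq2$, stability with respect to the source is known in integral norms. Calder et al.\ \cite[supplement]{calder} bound the $\ell_p$ change of the potential by the $\ell_q$ change of the source, where $1/p+1/q=1$. Castillo and Takala \cite[Theorem 5.3]{ct} prove a Sobolev-norm version on metric measure spaces, with the same exponents that appear below. For $p=2$, Bungert et al.\ \cite{bungert} use heat smoothing to obtain $\ell_1$ rates of convergence to a continuum limit. Closest to our method are the analyses of electrical flows through level sets of the voltage \cite{km,alev,florescu}. For $p=2$ on a single expander, our main estimate is essentially a dual form of the argument of Florescu et al.\ \cite{florescu}. We know of no earlier uniform estimate of this kind for general $p$.

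\subsection{Contributions}

We measure a perturbation by the net mass it places on a set, relative to the weight of the cut around that set. This quantity sees cancellation between nearby labels, and it controls the potential at every node.

\begin{itemize}
\item In Section \ref{sec:allp} we prove the robustness theorem for all $1<p<\infty$ (Theorem \ref{thm:main}) and show that its dependence on the noise is optimal (Proposition \ref{prop:sharp}). The main difficulty is the range $p<2$, where no gradient bound is assumed.
\item In Section \ref{sec:two} we sharpen \eqref{old} and replace the condition $\|\eta\|_2>\|f\|_2$ by a necessary and sufficient one (Theorem \ref{thm:two}).
\item In Section \ref{sec:cluster} we prove exact recovery of well-separated classes from adversarially corrupted labels (Theorem \ref{thm:cluster}).
\item In Section \ref{sec:geo} we prove uniform consistency on geometric graphs, together with lower bounds (Theorems \ref{thm:geo} and \ref{thm:lower}). Statistical consistency was proposed as future work in \cite{rhwmc}.
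\end{itemize}

We borrow several standard devices: level-set growth in the style of De Giorgi and Stampacchia \cite{stamp}, reparametrization of a solution into a strict sub- or supersolution as in comparison principles \cite{jensen}, pseudo-Poincar\'e and Nash inequalities \cite{sc}, and heat smoothing of empirical measures \cite{ast}.

\section{Theoretical analysis of diffused potentials}\label{sec:theory}

Throughout, $G$ is connected with $n\ge2$ nodes, degrees $d_i=\sum_jw_{ij}$ and spectral gap $\lambda$. We write $\vol(S)=\sum_{i\in S}d_i$ and $g(S)=\sum_{i\in S}g_i$. The set of edges leaving $S$ is $\partial S$, and its weight is $w(\partial S)$. For $e=\{i,j\}$ let $|\nabla_eh|=|h_i-h_j|$, and set
\[
\osc h=\max h-\min h,\qquad \TV(h)=\frac1{\vol(V)}\sum_{e}w_e|\nabla_eh|.
\]
Let $P_t=e^{-tL}$ and $P_\infty=\one\one^T/n$. For $1<p<\infty$ put $q=p/(p-1)$, $\Phi(x)=|x|^{p-2}x$ and
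\[
(L_pu)_i=\sum_jw_{ij}\Phi(u_i-u_j).
\]
By strict convexity, each mean-zero $f$ has a unique mean-zero solution $\Psi_p(f)$ of $L_pu=f$. We have $\Psi_2=L^+$ and $\Psi_p(cf)=c^{q-1}\Psi_p(f)$ for $c>0$. By Lagrange multipliers, the mean-zero minimizer of \eqref{cp} is a positive multiple of $\Psi_p(\mu-\nu)$, so the two give the same predictions. Proofs for this section are in Appendix \ref{app:a}.

\subsection{Robustness for general $p\in(1,\infty)$}\label{sec:allp}

For mean-zero $g$ and $t\in[0,\infty]$ define
\[
\kappa(g)=\max_{\varnothing\ne S\subsetneq V}\frac{|g(S)|}{w(\partial S)},\qquad
\beta(t)=\max_{\varnothing\ne S\subsetneq V}\frac{\one_S^T(I-P_t)\one_S}{w(\partial S)}.
\]
The norm $\kappa$ is the reciprocal of the measure mincut of \cite{rhwmc}: $\kappa(\mu-\nu)=1/\mathcal C_1(\mu,\nu)$. The graph also enters through the following length.

\begin{definition}\label{def:R}
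For a partition $\Q$ of $V$ let $\vol_\Q(S)=\sum_{Q\in\Q}\min\{\vol(Q\cap S),\vol(Q\setminus S)\}$. A triple $(\Q,k,\Lambda)$ with $k\ge2$ and $\Lambda\ge1$ is \emph{admissible} if
\[
\vol(V)^{1/k}\vol_\Q(S)^{1-1/k}\le\Lambda\, w(\partial S)\qquad\text{for all }S\subseteq V.
\]
Let $R_p(G)$ be the infimum, over admissible triples, of $|\Q|k\Lambda$ if $p\ge2$ and of $(|\Q|k)^2\Lambda$ if $p<2$.
\end{definition}

\begin{remark}\label{rmk:R}
Singletons give $R_p(G)\le4n^2$, whatever the weights. Say that $Q$ has \emph{inner conductance} at least $\phi_0\in(0,1]$ if, for each $S\subseteq Q$, the edges between $S$ and $Q\setminus S$ weigh at least $\phi_0\min\{\vol(S),\vol(Q\setminus S)\}$. Suppose all parts of $\Q$ have this property. Then $k=2+\log(\vol(V)/\min_id_i)$ and $\Lambda=\mathrm e/\phi_0$ are admissible, because a nonzero $\vol_\Q(S)$ is at least $\min_id_i$. This holds however weakly the parts are linked.
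\end{remark}

\begin{theorem}[Uniform robustness]\label{thm:main}
Let $1<p<\infty$, let $f,\wt f$ have mean zero, and put $\psi=\Psi_p(f)$, $\wt\psi=\Psi_p(\wt f)$, $K=\kappa(f)$ and $\eps=\kappa(f-\wt f)$. Set
\[
\omega_p(K,\eps)=\begin{cases}\eps^{q-1},&p\ge2,\\ \eps\,(K+\eps)^{q-2},&p<2.\end{cases}
\]
Then, with $C_p$ depending only on $p$ and $C_p=24$ for $p\ge2$,
\begin{equation}\label{main}
\|\psi-\wt\psi\|_\infty\le\osc(\psi-\wt\psi)\le C_pR_p(G)\,\omega_p(K,\eps),\qquad
\TV(\psi-\wt\psi)\le C_p\,\omega_p(K,\eps).
\end{equation}
For diffused labels $\wt f=P_t(f+\eta)$, with $\one^T\eta=0$ and $t\ge0$, we have
\begin{equation}\label{diff}
\eps\le\beta(t)\osc f+\kappa(P_t\eta)\le\sqrt2\,\big(t\|f\|_2+\lambda^{-1}e^{-t\lambda}\|\eta\|_2\big).
\end{equation}
\end{theorem}

Thus the right side of \eqref{old} controls the potential for every $p$, and node $i$ keeps its predicted class whenever $|\psi_i|>C_pR_p(G)\omega_p(K,\eps)$. The middle term of \eqref{diff} can be far smaller than the last, as Section \ref{sec:geo} shows.

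\begin{proposition}[Sharpness]\label{prop:sharp}
Let $G$ have diameter $D\ge2$, counted in edges. For all $1<p<\infty$ and $K,\eps>0$ there are $f,\wt f$ with $\kappa(f)=K$, $\kappa(f-\wt f)=\eps$ and $\osc(\psi-\wt\psi)\ge(D-1)\,\omega_p(K,\eps)$.
\end{proposition}

Hence the oscillation bound in \eqref{main} is sharp up to a constant whenever $R_p(G)=O(D)$. This covers the geometric graphs of Section \ref{sec:geo} for all $p$. For $p\ge2$ it also covers unweighted bounded-degree graphs made of boundedly many expanders.

\begin{remark}
The endpoints must be excluded. On the unweighted path with three nodes, take $f=(a,b-a,-b)$ with $a>0$. In terms of the two edge differences $x,y$, program \eqref{cp} minimizes $\|(x,y)\|_p$ subject to $ax+by=1$. The minimizer jumps as $b$ crosses $a$ if $p=1$, and as $b$ crosses $0$ if $p=\infty$.
\end{remark}

\subsection{The exact threshold for $p=2$}\label{sec:two}

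Fix $f=\mu-\nu$ and $\delta>0$, and consider the true worst-case error
\[
\mathsf e(t)=\max\big\{\|L^+f-L^+P_t(f+\eta)\|_2:\ \one^T\eta=0,\ \|\eta\|_2\le\delta\big\}.
\]
Let $\Pi$ project onto the $\lambda$-eigenspace of $L$. Let $\lambda'$ be the next larger eigenvalue, or $\infty$ if there is none.

\begin{theorem}\label{thm:two}
Put $a_t=\lambda^{-1}\big((1-e^{-t\lambda})\|\Pi f\|_2+e^{-t\lambda}\delta\big)$ and $b_t=\|L^+(I-P_t)(I-\Pi)f\|_2$. Then
\[
a_t^2+b_t^2\le\mathsf e(t)^2\le a_t^2+\frac{b_t^2}{1-(\lambda/\lambda')^2},
\qquad
\mathsf e(t)\le\frac{1-e^{-t\lambda}}{\lambda}\|f\|_2+\frac{e^{-t\lambda}}{\lambda}\delta .
\]
Some $t>0$ satisfies $\mathsf e(t)<\mathsf e(0)$ if and only if $\delta>\|\Pi f\|_2$.
\end{theorem}

\begin{remark}
With $m$ labels per class, flipping a fraction $\rho$ of each class gives $\|\eta\|_2^2=8\rho/m$, and the condition of \cite{rhwmc} reads $\rho>1/4$. On the torus $\mathbb Z_N^d$ with $N\ge3$ we have $\Pi_{ii}=2d/n$, so $\|\Pi f\|_2^2\le8d/n$. There the noise level of any $\rho>dm/n$ is already above the threshold.
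\end{remark}

\section{Robustness of class predictions}\label{sec:pred}

We now apply Theorem \ref{thm:main} in two settings where diffusion changes the outcome qualitatively. Proofs for this section are in Appendix \ref{app:b}.

\subsection{Clustered graphs}\label{sec:cluster}

Let $V=V_1\sqcup V_2$ be the true classes. Assume that $|V_1|,|V_2|\ge n/A$, that $1/A\le d_i\le1$, and that both classes have inner conductance at least $\phi_0$. Assume also that the edges from any one node to the other class weigh at most $\xi$ in total.

\begin{theorem}[Exact recovery]\label{thm:cluster}
For $1<p<\infty$ there is $c=c(p,A)>0$ with the following property. Let $\wt\mu,\wt\nu$ be any probability measures with $\wt\mu(V_1)-\wt\nu(V_1)\ge\gamma>0$. If
\[
\xi\le c\,\gamma\,(\phi_0/\log n)^{\max\{p,2\}}\qquad\text{and}\qquad t=2A\phi_0^{-2}\log n,
\]
then $\Psi_p(P_t(\wt\mu-\wt\nu))$ is positive on $V_1$ and negative on $V_2$.
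\end{theorem}

If at most a fraction $\rho<1/2$ of the nodes carrying each label are mislabeled, we may take $\gamma=1-2\rho$. The number and positions of the labels are arbitrary. The conclusion fails without diffusion.

\begin{proposition}\label{prop:fail}
Let $|V_1|=|V_2|=n/2\ge2$ and $0<\xi\le1$. Let $w_{ij}=1/n$ within classes and $w_{ij}=\xi/n$ across classes, so that one may take $A=4$ and $\phi_0=1/4$. If $\wt\mu_i-\wt\nu_i\le-1/m$ at some $i\in V_1$ and $m<\xi n/2$, then $\Psi_p(\wt\mu-\wt\nu)$ does not classify all nodes correctly, for any $1<p<\infty$.
\end{proposition}

\subsection{Geometric graphs}\label{sec:geo}

\begin{definition}
Let $3\le d\le A$, $N\ge3$, $n\le N^A$ and $b=n/N^d$. We call $G$ \emph{$(d,A,N)$-geometric} if its nodes can be assigned cells $x_i\in\mathbb Z_N^d$ so that each cell holds between $b/A$ and $Ab$ nodes and, for $i\ne j$,
\[
w_{ij}\le A/b,\qquad w_{ij}\ge1/(Ab)\ \text{ if }|x_i-x_j|_1\le1,\qquad w_{ij}=0\ \text{ if }|x_i-x_j|_1>A.
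\]
\end{definition}

The unweighted torus is an example. For another, sample $n$ points from a density bounded above and below on the flat torus, and join points within distance $\varrho$, where $C(\log n/n)^{1/d}\le\varrho\le n^{-c}$. After rescaling the weights, the Chernoff bound shows that this graph is geometric with high probability, with $N\asymp1/\varrho$.

Let the class distributions satisfy $\mu_i,\nu_i\le A/n$, and let $\psi=\Psi_p(f)$ with $f=\mu-\nu$. Fix a flip rate $\rho<1/2$ and put $\gamma=1-2\rho$. Let $\widehat\mu$ and $\widehat\nu$ be the empirical measures of two independent i.i.d.\ samples of size $m$, drawn from $(1-\rho)\mu+\rho\nu$ and $(1-\rho)\nu+\rho\mu$. An adversary who sees the samples then supplies probability measures with $\|\wt\mu-\widehat\mu\|_1+\|\wt\nu-\widehat\nu\|_1\le\alpha$. Set
\[
\wt\psi_t=\Psi_p\big(\gamma^{-1}P_t(\wt\mu-\wt\nu)\big),\qquad \sigma=N(N/n)^{q-1},\qquad \zeta=\min\{1,q-1\}.
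\]
The factor $\gamma^{-1}$ does not affect predictions. In this subsection, constants depend only on $p,d,A$.

\begin{theorem}[Uniform consistency]\label{thm:geo}
Let $G$ be $(d,A,N)$-geometric and $1<p<\infty$. There are $C_0,C$ such that the following holds. Let $r\in(0,1/2]$ and $\delta\in(0,1)$ satisfy
\[
\gamma^2m\ge r^{-d}\log\frac1{r\delta},\qquad \alpha\le\gamma r^d,\qquad t:=(rN)^2\ge C_0\log n.
\]
Then with probability at least $1-\delta$, for every choice of the adversary,
\[
\|\psi-\wt\psi_t\|_\infty+N\TV(\psi-\wt\psi_t)\le C\sigma r^{\zeta}.
\]
\end{theorem}

\begin{remark}
The scale $\sigma$ is the size of the clean potential. We always have $\|\psi\|_\infty\le C\sigma$. Conversely, if $|\nabla_e\chi|\le1/N$ on all edges, H\"older's inequality gives $f^T\chi\le(f^T\psi)^{1/q}(Cn/N^p)^{1/p}$. So $\|\psi\|_\infty\gtrsim\sigma$ as soon as some such $\chi$ has $f^T\chi\gtrsim1$. For fixed $\rho,\delta$ and large enough graphs, the relative error is then $O((\alpha+m^{-1}\log m)^{\zeta/d})$, independently of $n$. The scale $(m^{-1}\log m)^{1/d}$ is the one familiar from minimax matching \cite{sy}.
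\end{remark}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha=0$ and $1<p<\infty$.
\begin{itemize}
\item[(a)] On every $(d,A,N)$-geometric graph, with probability at least $1-Am/n$,
\[
\|\psi-\wt\psi_0\|_\infty\ge\sigma\big(c\,(n/(mN^p))^{q-1}-C\big).
\]
\item[(b)] Let $G$ be the unweighted torus $\mathbb Z_N^d$ with $N$ even, and let $1\le\gamma^2m\le cn$. For every estimator $\widehat\psi$ there are $\mu,\nu\le2/n$ such that, with probability at least $1/8$,
\[
N\TV(\psi-\widehat\psi)\ge c\,\sigma(\gamma^2m)^{-\zeta/d}.
\]
\end{itemize}
\end{theorem}

Since $n\ge N^d$, part (a) shows that for $p<d$ and fixed $m$ the undiffused relative error diverges as $N\to\infty$. Part (b) shows that the dependence on $m$ and $\rho$ in Theorem \ref{thm:geo} is optimal up to a logarithm. It uses the gradient term, and we do not claim minimax optimality for the uniform norm alone or in $\alpha$.

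\section{Conclusion}

The measure mincut of a label perturbation controls the $p$-conductance potential at every node, for all $1<p<\infty$. This turns heat smoothing of the labels into guarantees on the predicted classes. Some questions remain:
\begin{itemize}
\item whether the square in the definition of $R_p(G)$ is needed for $p<2$;
\item the minimax rate in the uniform norm alone;
\item a data-driven choice of the diffusion time.
\end{itemize}

\appendix

\section{Proofs from Section \ref{sec:theory}}\label{app:a}

We use summation by parts and the coarea formula:
\[
z^TL_pu=\sum_{\{i,j\}\in E}w_{ij}(z_i-z_j)\Phi(u_i-u_j),\qquad
\sum_ew_e|\nabla_ez|=\int_{\mathbb R}w(\partial\{z>s\})\,ds.
\]
For mean-zero $g$ we have $g^Tz=\int g(\{z>s\})\,ds$, and hence
\begin{equation}\label{dual}
g^Tz\le\kappa(g)\sum_ew_e|\nabla_ez|.
\end{equation}
The next proof relies on three lemmas, proved in Section \ref{app:lem}.

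\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{(1) Diffusion.} The matrix $P_s$ is symmetric and stochastic, so
\[
(g-P_sg)(S)=\sum_{i\in S,\,j\notin S}P_s(i,j)(g_i-g_j),\qquad \one_S^T(I-P_s)\one_S=\sum_{i\in S,\,j\notin S}P_s(i,j).
\]
Therefore, for mean-zero $g$,
\begin{equation}\label{beta}
\kappa(g-P_sg)\le\beta(s)\osc g,\qquad\kappa(g)\le\beta(\infty)\osc g.
\end{equation}
Since $I-P_s\preceq\min\{s,\lambda^{-1}\}L$, we have $\beta(s)\le\min\{s,\lambda^{-1}\}$. Together with $\osc g\le\sqrt2\|g\|_2$ and $\|P_t\eta\|_2\le e^{-t\lambda}\|\eta\|_2$, this gives \eqref{diff}.

\smallskip
\textbf{(2) Level cuts.} Scaling $w,f,\wt f$ by a common factor changes nothing in \eqref{main}, so assume $\vol(V)=1$. Then $\sum_ew_e=1/2$. Assume $\eps>0$, fix an admissible triple, and write $u=\psi$, $v=\wt\psi$, $h=u-v$. Since $h$ has mean zero, $\|h\|_\infty\le\osc h$. From now on we may add constants to $u$ and $v$. For $S=\{h>s\}$,
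\[
\sum_{i\in S,\,j\notin S}w_{ij}\big[\Phi(u_i-u_j)-\Phi(v_i-v_j)\big]=(f-\wt f)(S)\le\eps\,w(\partial S).
\]
Every bracket is positive because $h_i>h_j$. Let $E_0$ be the set of edges with $|\Phi(u_i-u_j)-\Phi(v_i-v_j)|\le2\eps$. By Markov's inequality, $E_0$ carries at least half the weight of each cut $\partial\{h>s\}$. Integrating over $s$,
\begin{equation}\label{tv}
\TV(h)\le2\sum_{e\in E_0}w_e|\nabla_eh|.
\end{equation}

\smallskip
\textbf{(3) The case $p\ge2$.} Here $|\Phi(x)-\Phi(y)|\ge2^{2-p}|x-y|^{p-1}$, so $|\nabla_eh|\le2\eps^{q-1}$ on $E_0$. Lemma \ref{lem:flat} and \eqref{tv} give \eqref{main}.

\smallskip
\textbf{(4) The case $p<2$: preliminary bounds.} Constants now depend only on $p$. By homogeneity assume $K+\eps=1/2$. It suffices to show that $\TV(h)\le C\eps$ and $\osc h\le C(|\Q|k)^2\Lambda\eps$.

Step (2), applied to the pair $(f,0)$, shows that edges with $|\nabla_eu|\le1$ carry at least half of each level cut of $u$. By Lemma \ref{lem:flat} we may assume
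\[
0\le u\le U:=12|\Q|k\Lambda.
\]
Put $b_e=1+|\nabla_eu|^p$. By \eqref{dual}, $\sum w_e|\nabla_eu|^p=f^Tu\le\frac12\sum w_eb_e$, and so $\sum w_eb_e\le1$.

Let $\theta=1-2/q=(2-p)/p\in(0,1)$. Apply the mean value theorem to $\Phi^{-1}(s)=|s|^{q-2}s$ and use $2|\nabla_eu|^{p-1}+4\eps\le4b_e^{1/q}$. This gives
\begin{equation}\label{flat}
|\Phi(x)|\le2|\nabla_eu|^{p-1},\quad|\Phi(x)-\Phi(y)|\le4\eps
\quad\Longrightarrow\quad|x-y|\le C_1\eps b_e^\theta\le2C_1\eps U.
\end{equation}
The last inequality holds because $b_e^\theta\le2U^{2-p}$ and $U\ge1$. Since $b_e^\theta\le b_e$, \eqref{tv} and \eqref{flat} give $\TV(h)\le2C_1\eps$.

\smallskip
\textbf{(5) Bending the level sets.} For the uniform bound we must control the factor $b_e^\theta$ locally. We do so by replacing $u$ with a slightly concave and a slightly convex function of $u$. Let $\tau=\eps/(2U)$ and
\[
F_\pm(x)=\int_0^x(1\mp\tau y)^{q-1}dy,\qquad z^\pm=F_\pm(u),\qquad H^\pm=z^\pm-v.
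\]
Then $H^+\le h\le H^-$ and $|H^\pm-h|\le s_1:=C_2\eps U$, where we choose $C_2\ge C_1$. We claim that there is $c\in(0,1/2]$ such that, for $x,y\in[0,U]$,
\begin{equation}\label{bend}
\pm\big[\Phi(F_\pm(x)-F_\pm(y))-(1\mp\tau x)\Phi(x-y)\big]\ge c\tau|x-y|^p.
\end{equation}
For $x\neq y$ the bracket equals $(D^{p-1}-F_\pm'(x)^{p-1})\Phi(x-y)$, where $D$ is the difference quotient of $F_\pm$ between $x$ and $y$. Both $D$ and $F'_\pm(x)$ lie in $[2^{1-q},2^{q-1}]$. By Taylor's theorem, $D-F_\pm'(x)=-\frac12F_\pm''(x')(x-y)$ at some intermediate point $x'$. Finally $\mp F_\pm''\ge(q-1)2^{2-q}\tau$. This proves \eqref{bend}.

Add a constant to $v$ so that Lemma \ref{lem:slab} holds for $h$, and let $\ell$ be the number it provides. We will show that $\ell\le Ck\eps U$, so we may assume $\ell>2s_1$. For $s_1\le s<\ell-s_1$ set
\[
V_s^\pm=\{\pm H^\pm>s\},\qquad T_s=V\setminus(V_s^+\cup V_s^-),
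\]
\[
\Sigma(s)=w(\partial V_s^+)+w(\partial V_s^-),\qquad W(s)=\sum_{e\cap T_s\ne\varnothing}w_eb_e.
\]
Then $\{\pm h\ge\ell\}\subseteq V_s^\pm\subseteq\{\pm h>s\}$, so Lemma \ref{lem:slab} applies to this partition. The set $T_s$ increases with $s$.

\smallskip
\textbf{(6) The local inequality.} Fix $s$, let $\chi=\one_{V_s^+}-\one_{V_s^-}$, and consider
\[
I=f^T(\chi+\tau u\one_{T_s})-\wt f^{\,T}\chi .
\]
By \eqref{dual}, together with $K\le1/2$, $0\le u\le U$ and $w(\partial T_s)\le\Sigma(s)$,
\begin{equation}\label{Iup}
I\le\tfrac54\eps\Sigma(s)+\tfrac\tau2\sum_{e\subseteq T_s}w_eb_e.
\end{equation}
Now expand $I$ by summation by parts, using $f=L_pu$ and $\wt f=L_pv$. Per unit weight, an edge $e=\{i,j\}$ contributes as follows.
\begin{itemize}
\item An edge inside $V_s^+$ or inside $V_s^-$ contributes $0$. An edge inside $T_s$ contributes $\tau(b_e-1)$.
\item If $i\in V_s^+$ and $j\in V_s^-$, it contributes $2\Delta_e$, where $\Delta_e=\Phi(u_i-u_j)-\Phi(v_i-v_j)$. Since $h_i-h_j>2s_1\ge2C_1\eps U$, \eqref{flat} forces $\Delta_e>4\eps$.
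\item If $i\in T_s$ and $j\in V_s^\pm$, it contributes $\mp(1\mp\tau u_i)\Phi(u_i-u_j)\pm\Phi(v_i-v_j)$. By \eqref{bend} this is at least $c\tau(b_e-1)+\Delta_e$, where
\[
\Delta_e=\pm\big[\Phi(v_i-v_j)-\Phi(z_i^\pm-z_j^\pm)\big].
\]
Here $\Delta_e>0$, because $\pm H_j^\pm>s\ge\pm H_i^\pm$.
\end{itemize}
The edges meeting $T_s$ weigh at most $\vol(T_s)$, and $\vol(T_s)\le\Lambda\Sigma(s)$ by Lemma \ref{lem:slab}. Also $\tau\Lambda\le\eps/2$. Comparing with \eqref{Iup}, we obtain
\begin{equation}\label{key}
\sum_\pm\sum_{e\in\partial V_s^\pm}w_e\Delta_e+c\tau W(s)\le\tfrac54\eps\Sigma(s)+\tau\vol(T_s)\le2\eps\Sigma(s).
\end{equation}

\smallskip
\textbf{(7) Growth.} Inequality \eqref{key} has two consequences. First, $W(s)\le CU\Sigma(s)$. Second, edges with $\Delta_e\le4\eps$ account for at least half of $\Sigma(s)$. Each such edge joins $T_s$ to one of the sets $V_s^\pm$, and by \eqref{flat} it has $|\nabla_eH^\pm|\le C_1\eps b_e^\theta$ for the corresponding sign.

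An edge lies in $\partial V^\pm_{s'}$ for a set of $s'$ of length at most $|\nabla_eH^\pm|$. Since $T_{s'}\subseteq T_s$ for $s'\le s$, H\"older's inequality gives
\[
Y(s):=\int_{s_1}^s\Sigma\le4C_1\eps\sum_{e\cap T_s\ne\varnothing}w_eb_e^\theta\le4C_1\eps\vol(T_s)^{1-\theta}W(s)^\theta.
\]
We have $\vol(T_s)\le\min\{1,(\Lambda\Sigma)^{k/(k-1)}\}$, $W\le\min\{1,CU\Sigma\}$ and $U\ge\Lambda$. Hence
\[
Y\le C\eps\,\frac U\Lambda\,\min\Big\{1,(\Lambda\Sigma)^{1+\frac{1-\theta}{k-1}}\Big\}.
\]
Lemma \ref{lem:ode} yields $\ell-2s_1\le Ck\eps U$. Thus $\osc h\le4|\Q|\ell\le C(|\Q|k)^2\Lambda\eps$.
\end{proof}

\subsection{Level-set lemmas}\label{app:lem}

In this subsection $\vol(V)=1$ and $(\Q,k,\Lambda)$ is admissible.

\begin{lemma}\label{lem:ode}
Let $\Sigma>0$ be a step function on $[s_1,s_2)$ and let $Y(s)=\int_{s_1}^s\Sigma$. If $Y\le a\min\{1,(\Lambda\Sigma)^{1+\alpha}\}$ for some $a,\alpha>0$, then $s_2-s_1\le(1+1/\alpha)a\Lambda$.
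\end{lemma}

\begin{proof}
On $(s_1,s_2)$ the function $y=Y/a$ lies in $(0,1]$ and satisfies $y'\ge y^{1/(1+\alpha)}/(a\Lambda)$ almost everywhere. So $y^{\alpha/(1+\alpha)}$ lies in $(0,1]$ and has derivative at least $\alpha/((1+\alpha)a\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:slab}
Let $h$ be nonconstant. After adding a constant to $h$, there is $\ell\ge\osc h/(4|\Q|)$ with the following property. If $V=V^-\sqcup T\sqcup V^+$ and $\{\pm h\ge\ell\}\subseteq V^\pm$, then $\Sigma=w(\partial V^+)+w(\partial V^-)$ is positive and
\[
\vol(T)\le\vol(T)^{1-1/k}\le\Lambda\Sigma.
\]
\end{lemma}

\begin{proof}
Choose a median of $h$ on each $Q\in\Q$, with respect to $\vol$. These medians split $[\min h,\max h]$ into at most $2|\Q|$ intervals. Translate a longest one to $(-\ell,\ell)$. Both sets $V^\pm$ are then nonempty, so $\Sigma>0$.

If the median on $Q$ is at least $\ell$, then $V^+$ contains at least half the volume of $Q$. In that case $\vol(Q\cap T)\le\vol(Q\setminus V^+)$, which is the term of $Q$ in $\vol_\Q(V^+)$. Otherwise the median is at most $-\ell$ and the same holds for $V^-$. Thus $\vol(T)\le\vol_\Q(V^+)+\vol_\Q(V^-)$. Subadditivity of $x^{1-1/k}$ and admissibility finish the proof.
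\end{proof}

\begin{lemma}\label{lem:flat}
Let $\omega>0$. If edges with $|\nabla_eh|\le\omega$ carry at least half the weight of every cut $\partial\{h>s\}$, then $\osc h\le12|\Q|k\Lambda\omega$.
\end{lemma}

\begin{proof}
Assume $h$ is nonconstant and apply Lemma \ref{lem:slab}. For $\omega\le s<\ell$ take $V^\pm=\{\pm h>s\}$ and $T_s=\{|h|\le s\}$, with total cut weight $\Sigma(s)$. An edge with $|\nabla_eh|\le\omega$ that crosses a level in $(-s,s)$ has an endpoint in $T_s$. Therefore
\[
\int_\omega^s\Sigma\le\int_{-s}^sw(\partial\{h>s'\})\,ds'\le2\omega\vol(T_s)\le2\omega\min\{1,(\Lambda\Sigma(s))^{k/(k-1)}\}.
\]
Lemma \ref{lem:ode} gives $\ell\le\omega+2k\Lambda\omega\le3k\Lambda\omega$.
\end{proof}

\subsection{Proofs of sharpness and of the threshold}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Suppose $z$ is nonconstant and all $|\nabla_ez|$ lie in $\{0,1\}$. Then $|(L_pz)(S)|\le w(\partial S)$, with equality on level sets, so $\kappa(L_pz)=1$. Let $\varrho$ be the graph distance from an endpoint of a diameter.

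For $p<2$ take $f=KL_p\varrho$ and $\wt f=(K+\eps)L_p\varrho$. Then
\[
\osc(\psi-\wt\psi)=D\big((K+\eps)^{q-1}-K^{q-1}\big)\ge D\eps(K+\eps)^{q-2}.
\]
For $p\ge2$ let $z=\min\{\varrho,1\}$ and $z'=\varrho-z$. Take $f=KL_pz$ and $\wt f=f+\eps L_pz'$. No edge has both gradients nonzero, so $\wt f=L_p(K^{q-1}z+\eps^{q-1}z')$. Hence $\osc(\psi-\wt\psi)=(D-1)\eps^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The error vector is $L^+(I-P_t)f-L^+P_t\eta$. Since $(1-e^{-tx})/x$ and $e^{-tx}/x$ decrease in $x>0$, the last displayed bound follows, as does $b_t\le t\|f\|_2$.

For the lower bound, take $\eta$ of norm $\delta$ in the $\lambda$-eigenspace, opposite to $\Pi f$ if $\Pi f\neq0$. The squared error is then $a_t^2+b_t^2$.

For the upper bound, put $x=\|\Pi\eta\|_2$, $y=\|(I-\Pi)\eta\|_2$, $s=e^{-t\lambda}/\lambda$, $g=\lambda/\lambda'$ and $a=a_t-s\delta\ge0$. By Cauchy--Schwarz and $x^2+y^2\le\delta^2$, the squared error is at most
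\[
(a+sx)^2+(b_t+gsy)^2\le(a+sx)^2+s^2y^2+\frac{b_t^2}{1-g^2}\le a_t^2+\frac{b_t^2}{1-g^2}.
\]
Finally, $\mathsf e(0)=\delta/\lambda$ and $a_t=\mathsf e(0)-\lambda^{-1}(1-e^{-t\lambda})(\delta-\|\Pi f\|_2)$. If $\delta\le\|\Pi f\|_2$, then $\mathsf e(t)\ge a_t\ge\mathsf e(0)$ for all $t$. Otherwise $\mathsf e(t)=\mathsf e(0)-t(\delta-\|\Pi f\|_2)+O(t^2)$, which is below $\mathsf e(0)$ for small $t$.
\end{proof}

\section{Proofs from Section \ref{sec:pred}}\label{app:b}

We will twice use the function $y_i(s)=\|P_s\one_{\{i\}}\|_2^2$. It satisfies $y_i(0)=1$ and $y_i'=-2z^TLz$, where $z=P_s\one_{\{i\}}$. By Cauchy--Schwarz, all entries of $P_{2s}$ are at most $\max_iy_i(s)$.

\subsection{Clustered graphs}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
Cheeger's inequality on each class $V_a$ reads
\[
\min_{x\in\mathbb R}\sum_{i\in V_a}d_i(z_i-x)^2\le2\phi_0^{-2}\sum_{e\subseteq V_a}w_e|\nabla_ez|^2.
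\]
So every probability vector $z$ satisfies $\|z\|_2^2\le2A\phi_0^{-2}z^TLz+A/n$. Thus $y_i\le-A\phi_0^{-2}y_i'+A/n$, which gives $y_i(s)\le e^{-s\phi_0^2/A}+A/n$. All entries of $P_t$ are therefore at most $(A+1)/n$.

Let $f=L_p\one_{V_1}=L\one_{V_1}$. Then $\kappa(f)=1$, $\|f\|_\infty\le\xi$ and $0<f(V_1)\le\xi n$. The potential $\Psi_p(f)=\one_{V_1}-|V_1|/n$ has the correct sign everywhere, with absolute value at least $1/A$. Since $\one_{V_1}-P_t\one_{V_1}=\int_0^tP_sf\,ds$, for small $c$ we have
\[
\gamma_t:=\big(P_t(\wt\mu-\wt\nu)\big)(V_1)\ge\gamma-2t\xi\ge\gamma/2.
\]
Put $\wt f=\gamma_t^{-1}f(V_1)P_t(\wt\mu-\wt\nu)$ and $g=f-\wt f$. Then $g(V_1)=g(V_2)=0$ and $\|g\|_\infty\le C\xi/\gamma$. With $\Q=\{V_1,V_2\}$,
\[
|g(S)|\le A\|g\|_\infty\vol_\Q(S)\le\frac{C\xi}{\gamma\phi_0}\,w(\partial S).
\]
So $\kappa(g)\le C\xi/(\gamma\phi_0)\le1$. By Remark \ref{rmk:R} and Theorem \ref{thm:main},
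\[
\|\Psi_p(f)-\Psi_p(\wt f)\|_\infty\le\begin{cases}C\phi_0^{-1}(\log n)\,\big(\xi/(\gamma\phi_0)\big)^{1/(p-1)},&p\ge2,\\ C\phi_0^{-1}(\log n)^2\,\xi/(\gamma\phi_0),&p<2.\end{cases}
\]
This is below $1/A$ for small $c$. Since $\wt f$ is a positive multiple of $P_t(\wt\mu-\wt\nu)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Suppose $u=\Psi_p(\wt\mu-\wt\nu)$ is positive on $V_1$ and negative on $V_2$. Let $Z=\sum_{j\in V_1}u_j^{p-1}$. At node $i$ we have $1/m\le\sum_jw_{ij}\Phi(u_j-u_i)\le Z/n$. Across the cut we have $1\ge(L_pu)(V_1)\ge\xi Z/2$. Together these give $m\ge\xi n/2$, a contradiction.
\end{proof}

\subsection{Geometric graphs}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
We use Lemma \ref{lem:geo} below. Together with \eqref{beta}, it gives $\kappa(f)\le CN/n$ and $\beta(t)\osc f\le CrN/n$. Theorem \ref{thm:main} with $\wt f=0$ then gives $\|\psi\|_\infty\le C\sigma$. Let $\eta=\gamma^{-1}(\wt\mu-\wt\nu)-f$. By Theorem \ref{thm:main}, it remains to prove that $\kappa(P_t\eta)\le CrN/n$.

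Put $r_j=2^jr$ and $t_j=(r_jN)^2$ for $0\le j\le J$, where $r_J\in(1/2,1]$. Then
\[
P_t\eta=\sum_{j<J}(I-P_{3t_j})P_{t_j}\eta+P_{t_J}\eta.
\]
So \eqref{beta} and Lemma \ref{lem:geo}(b) give
\begin{equation}\label{dyadic}
\kappa(P_t\eta)\le CN\sum_{j\le J}r_j\|P_{t_j}\eta\|_\infty.
\end{equation}
By Lemma \ref{lem:geo}(c), the entries of $P_{t_j/2}$, and hence those of $P_{t_j}$, are at most $H_j/n$. Here $H_j=C_3r_j^{-d}$ with $C_3\ge1$. Write $\eta=\eta'+\eta''$ with $\eta'=\gamma^{-1}(\widehat\mu-\widehat\nu)-f$. Then $\|\eta''\|_1\le\alpha/\gamma\le r^d$, so $n\|P_{t_j}\eta''\|_\infty\le C_32^{-jd}$.

For the sampling part, fix $j$ and let $g=nP_{t_j/2}\eta'$. Each $\gamma mg_i$ is a sum of $2m$ independent centered variables. They are bounded by $H_j$, and they have variance at most $AH_j$ because both sampling laws are at most $A/n$. Put
\[
\mathcal L=\log\frac1{r\delta},\qquad\vartheta=2^{jd/2}\mathcal L/C_3.
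\]
The assumption on $m$ gives $\vartheta H_j\le\gamma m$ and $\vartheta^2H_j\le\mathcal L\gamma^2m$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\mathbb E\,e^{\pm\vartheta g_i}\le\exp\big(2A\vartheta^2H_j/(\gamma^2m)\big)\le e^{2A\mathcal L}.
\]
Now $nP_{t_j}\eta'=P_{t_j/2}\,g$, so Jensen's inequality gives
\[
\exp(\vartheta n\|P_{t_j}\eta'\|_\infty)\le\frac{H_j}n\sum_ie^{\vartheta|g_i|}.
\]
By Markov's inequality,
\[
\mathbb P\big(n\|P_{t_j}\eta'\|_\infty>C_3x\,2^{-jd/2}\big)\le2H_j(r\delta)^{x-2A}.
\]
The sum over $j$ is at most $4C_3r^{-d}(r\delta)^{x-2A}$. As $r\le1/2$, this is at most $\delta$ for a large constant $x$. Outside this event, which does not depend on the adversary, \eqref{dyadic} gives
\[
\kappa(P_t\eta)\le C\,\frac{rN}n\sum_j2^{j(1-d/2)}\le C\,\frac{rN}{n},
\]
because $d\ge3$.
\end{proof}

\begin{lemma}\label{lem:geo}
On a $(d,A,N)$-geometric graph:
\begin{itemize}
\item[(a)] $R_p(G)\le CN$;
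\item[(b)] $\beta(s)\le C\min\{\sqrt s,N\}$ for $1\le s\le\infty$;
\item[(c)] $P_s(i,j)\le C/(bs^{d/2})$ for $C\log n\le s\le N^2$.
\end{itemize}
\end{lemma}

\begin{proof}
All degrees are comparable to $1$, so $\vol(S)\asymp|S|$. Let $\bar u(x)$ be the mean of $u$ on cell $x$, and put $\mathcal E_a(u)=\sum_ew_e|\nabla_eu|^a$ for $a\in\{1,2\}$. Jensen's inequality and the lower bound on the weights give
\[
\sum_i|u_i-\bar u(x_i)|^a\le C\mathcal E_a(u),\qquad b\sum_x|\bar u(x+y)-\bar u(x)|^a\le C|y|_1^a\,\mathcal E_a(u).
\]
The second bound is obtained first for unit vectors $y$ and then by telescoping. For an integer $1\le\ell\le N$, let
\[
(M_\ell u)_i=\ell^{-d}\sum_{y\in\{0,\dots,\ell-1\}^d}\bar u(x_i+y).
\]
Then $M_Nu$ is constant, and
\begin{gather}
\|u-M_\ell u\|_a^a\le C\ell^a\mathcal E_a(u),\qquad \mathcal E_1(M_\ell u)\le C\mathcal E_1(u),\label{pp1}\\
\max_e|\nabla_eM_\ell u|\le C\|u\|_\infty/\ell,\qquad\|M_\ell u\|_\infty\le A\|u\|_1/(b\ell^d).\label{pp2}
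\end{gather}
Here \eqref{pp1} follows by averaging the two preceding bounds, since edges have length at most $A$ and the weight between two cells is at most $Cb$. For \eqref{pp2}, a unit shift changes at most a fraction $1/\ell$ of the box, and each cell has at least $b/A$ nodes.

(a) Let $0<\vol(S)\le\vol(V)/2$ and $\ell=\min\{N,\lceil(2A|S|/b)^{1/d}\rceil\}$. Then $M_\ell\one_S$ is either constant or at most $1/2$. In both cases
\[
|S|\le C\|\one_S-M_\ell\one_S\|_1\le C\ell\,w(\partial S).
\]
Since $d\le A$ and $n\le N^A$, we have $\ell\le CN(|S|/n)^{1/A}$. Hence $(\{V\},A,CN)$ is admissible.

(b) Let $\ell=\min\{\lceil\sqrt s\,\rceil,N\}$ and $z=M_\ell\one_S$, so that $0\le z\le1$. Since $0\preceq I-P_s\preceq I$,
\[
\one_S^T(I-P_s)\one_S\le2\|\one_S-z\|_1+2z^T(I-P_s)z.
\]
The first term is at most $C\ell\,w(\partial S)$. The second vanishes if $\ell=N$. Otherwise it is at most $2s\mathcal E_2(z)\le C(s/\ell)w(\partial S)$, by \eqref{pp1} and \eqref{pp2}.

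(c) For a probability vector $z$,
\[
\|z\|_2^2\le\|z-M_\ell z\|_2^2+2z^TM_\ell z\le C\ell^2z^TLz+2A/(b\ell^d).
\]
Hence, for a constant $C_4$,
\[
y_i(s+s')\le y_i(s)\,e^{-s'/(C_4\ell^2)}+2A/(b\ell^d).
\]
Taking $\ell=1$ gives $y_i(C_4\log n)\le4A/b$. If $y_i\le4A/(b\ell^d)$ at some time and $2\ell\le N$, then $y_i\le4A/(b(2\ell)^d)$ after a further time $C_4(2\ell)^2\log2^{d+1}$. By induction,
\[
y_i\big(C_4\log n+C_5(\ell^2-1)\big)\le4A/(b\ell^d)
\]
for every power of two $\ell\le N$. Given $4C_4\log n\le s\le N^2$, take the largest such $\ell$ with $C_5(\ell^2-1)\le s/4$. Then $\ell\ge c\sqrt s$. Since $y_i$ is nonincreasing, $y_i(s/2)\le C/(bs^{d/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) With probability at least $1-Am/n$, the first node $i$ of the first sample does not occur in the second sample. In that case
\[
1/m\le(L_p\wt\psi_0)_i\le d_i(2\|\wt\psi_0\|_\infty)^{p-1}.
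\]
The claim follows from $\|\psi\|_\infty\le C\sigma$ and $\sigma=(N^p/n)^{q-1}$.

(b) We choose the potentials first and read off the class distributions from them. Fix a Lipschitz function $J$ on $\mathbb R/\mathbb Z$ with $J(x+1/2)=-J(x)$, $J=0$ on $[0,1/8]$ and $J=1$ on $[1/4,3/8]$. Define $\varphi$ on $\mathbb Z_N$ by
\[
\varphi(x+1)-\varphi(x)=\Phi^{-1}(J(x/N)).
\]
These increments sum to zero because $N$ is even. Let $u_0(x)=\sum_{k=1}^d\varphi(x_k)$. Then $\|L_pu_0\|_\infty\le C/N$.

Let $I=[0,1/8]$ if $p\ge2$ and $I=[1/4,3/8]$ if $p<2$. Let $\ell=\lfloor c_1N(\gamma^2m)^{-1/d}\rfloor$ and $a=(\ell/N)^\zeta$. We choose $c_1\le1/32$ below, and then the constant $c$ in the statement so that $\ell\ge2$. There are $M\ge c(N/\ell)^d$ disjoint cubes $B_j=y^j+\{0,\dots,\ell\}^d$ on which all $x_k/N$ and $(x_k-1)/N$ lie in $I$. Put
\[
\chi_j(x)=a\ell\,\one_{B_j}(x)\prod_{k=1}^d\sin^2\frac{\pi(x_k-y^j_k)}{\ell},\qquad u^s=u_0+\sum_js_j\chi_j\quad(s\in\{0,1\}^M).
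\]
Along each axis, $\chi_j$ has first differences at most $\pi a$ and second differences at most $Ca/\ell$. Its gradient is supported on edges inside $B_j$, and $\sum_e|\nabla_e\chi_j|\ge ca\ell^d$. Changing $s_j$ changes $L_pu^s$ only on $B_j$.

We next bound $L_pu^s$ on $B_j$. If $p\ge2$, the differences of $u_0$ vanish there, so $|L_pu^s|\le Ca^{p-2}\cdot a/\ell=C/N$. If $p<2$, the forward differences of $u_0$ equal $1$ there. Those of $u^s$ then lie in $[1/2,3/2]$, where $\Phi$ is Lipschitz, so $|L_pu^s|\le Ca/\ell=C/N$.

Thus $f^s=c_2(N/n)L_pu^s$ satisfies $\|f^s\|_\infty\le1/n$ for a small constant $c_2$. Take $\mu^s=1/n+f^s/2$ and $\nu^s=1/n-f^s/2$. Up to an additive constant, the clean potential is $\psi^s=(c_2N/n)^{q-1}u^s$.

The sampling laws are $1/n\pm\gamma f^s/2\ge1/(2n)$. Suppose $s$ and $s'$ differ in one coordinate. Bounding Kullback--Leibler divergence by $\chi^2$ divergence for each observation, the divergence between the laws of the data is at most
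\[
4m\gamma^2(\ell+1)^d/n\le4(2c_1)^d.
\]
For small $c_1$, Pinsker's inequality makes their total variation distance at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{tsy} says that, in this situation, every estimator $\widehat s$ has expected Hamming error at least $M/4$ for some $s$. The error is at most $M$, so it is at least $M/8$ with probability at least $1/8$.

Given $\widehat\psi$, let $\widehat s_j$ minimize $\sum_{e\subseteq B_j}|\nabla_e(\widehat\psi-\psi^s)|$ over $s_j\in\{0,1\}$. By the triangle inequality, each wrong coordinate contributes at least $c(N/n)^{q-1}a\ell^d$ to $\sum_e|\nabla_e(\widehat\psi-\psi^s)|$. Hence, with probability at least $1/8$,
\[
N\TV(\psi^s-\widehat\psi)\ge c\,\sigma a\ge c\,\sigma(\gamma^2m)^{-\zeta/d}.\qedhere
\]
\end{proof}

\end{document}
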